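# All Cuts of the Derivative-Based FANOVA Graph from Polylogarithmically Many Adjoint Runs, under a Fourth-Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Crossed derivative-based global sensitivity measures (crossed DGSM) weight the edges of the FANOVA graph of a model. Each cut of this graph bounds the variance lost when the model is split into additive blocks. With $d$ inputs, estimating every edge requires of order $d$ runs, even if an adjoint code supplies Hessian–vector products. We show that the cuts are much cheaper than the edges. If the crossed derivatives satisfy a fourth-moment bound with a known constant $\kappa$, then $\kappa\,\mathrm{polylog}(d)$ adaptive runs give all cuts simultaneously, within any fixed relative error. No sparsity is assumed. For independent normal inputs and a fixed number of blocks, a cost of the same form gives a partition whose actual lost variance is optimal up to an arbitrarily small fixed multiple of the crossed-DGSM bound. For polynomials of fixed degree in such inputs, it is optimal within any fixed factor $1+\varepsilon$. We also prove that the cost of all cuts is at least logarithmic in $d$, and at least linear without derivatives. Only model runs are counted and our exponents are large, so the results concern the order of growth of the cost.

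*Keywords:* Sensitivity analysis, Crossed DGSM, FANOVA graph, Additive structure, Adjoint code, Query complexity

## 1. Introduction

A numerical model with many inputs is much easier to emulate and to optimize when it is close to a sum of functions of disjoint groups of inputs. Global sensitivity analysis looks for such groups in the FANOVA graph [17]. Its vertices are the $d$ inputs, and each edge carries the variance of all the interactions that involve its two ends [10, 16]. A good grouping is a partition of the vertices that cuts little weight.

The obstacle is the number of model runs. For single inputs, derivative-based global sensitivity measures (DGSM) bound the total Sobol indices [23, 14], and an adjoint code returns all $d$ derivatives at once. Roustant, Fruth, Iooss and Kuhnt [20] extended the bound to pairs of inputs. They used the mean squared crossed derivatives of [8], which they named crossed DGSM. The saving in cost does not extend in the same way. A second-order adjoint run returns one Hessian–vector product, that is $d$ numbers, whereas the graph has $d(d-1)/2$ edges. This leaves open whether additive structure can be found at a cost nearly independent of $d$.

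Known savings rely on extra structure or on a different kind of access. Sparse Hessians and sparse interaction models can be recovered cheaply [5, 25], and approximation by sparse matrices from products is studied in [2, 18]. Without sparsity or smoothness, Bogdanov and Wang [4] find a two-block split that is optimal up to an additive error, in time of order $d^5$ up to logarithms. All cuts of an unweighted graph can be approximated from a nearly linear number of exact cut values [21]. Closest to our work, Jambulapati et al. [11, Theorem 7] can recover a graph Laplacian from exact products with that Laplacian, in number polylogarithmic in its size and conditioning. An adjoint code does not supply these products. It multiplies by a signed matrix that varies with the input point, and the edge weights are the mean *squares* of its entries.

In this paper we answer the question under a fourth-moment bound on the crossed derivatives. We prove that polylogarithmically many runs determine every cut of the crossed-DGSM graph within a fixed relative error. The graph may be dense, and its weights may have any range. We then address the looseness of the crossed-DGSM bound observed in [20]. For normal inputs and a fixed number of blocks, we minimize the actual lost variance, up to a small fixed multiple of that bound, again in polylogarithmically many runs. These are complexity results: the exponents are too large for practical use, and the computations between runs include exhaustive searches.

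The proofs use several known ideas: hierarchical decompositions of graphs [19], count-min sketches [6], reconstruction of a matrix from sampled rows and columns [7], contraction of a graph known through sketches [1, 3], and gradual removal of a regularizer [15, 13].

Section 2 fixes the notation and the cost model. Section 3 estimates all cuts, and Section 4 treats the lost variance. Section 5 gives lower bounds, Section 6 gives examples, and Section 7 concludes. A matrix approximation result is proved in Appendix A.

## 2. Sensitivity measures and their cost

### 2.1. Variance lost by a block-additive approximation

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. The inputs $X=(X_1,\dots,X_d)$ are independent, with distribution $\mu=\mu_1\otimes\dots\otimes\mu_d$. Each $\mu_i$ has a positive density on an open interval and a known Poincaré constant $C_i$. The model $g$ is $C^2$ on the product of these intervals, with Hessian $H$. We assume that $g$, its first derivatives and its crossed second derivatives are in $L^2(\mu)$.

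Let $D_I$, $I\subseteq[d]$, be the partial variances of the Sobol–Hoeffding decomposition [22]. For a partition $\mathcal P$ of $[d]$ into nonempty blocks, orthogonality gives

$$D(\mathcal P):=\min_{(f_T)}\ \mathbb E\Big(g(X)-\sum_{T\in\mathcal P}f_T(X_T)\Big)^2=\sum_{I\text{ not contained in a block}}D_I. \tag{1}$$

### 2.2. Crossed DGSM and cuts of the FANOVA graph

A *graph* is a symmetric $d\times d$ matrix $w$ with nonnegative entries and zero diagonal. We write

$$w(A,B)=\sum_{i\in A,\,j\in B}w_{ij},\qquad w(\partial A)=w(A,A^c),\qquad w(\mathcal P)=\frac12\sum_{T\in\mathcal P}w(\partial T).$$

The numbers $w(\partial A)$ are the *cuts* of $w$. Two graphs are *within a factor* $c$ if each cut of either one is at most $c$ times the same cut of the other. The graph $w^{\mathcal P}$ is obtained from $w$ by deleting the edges inside the blocks of $\mathcal P$.

The crossed DGSM and the derivative-based FANOVA graph are

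$$\nu_{ij}=\mathbb E\,H_{ij}(X)^2,\qquad U_{ij}=C_iC_j\,\nu_{ij}\qquad(i\ne j).$$

We do not divide by the overall variance. Theorem 1 of [20] states that $\sum_{I\supseteq\{i,j\}}D_I\le U_{ij}$. Every set $I$ in (1) contains a pair separated by $\mathcal P$, so

$$D(\mathcal P)\le U(\mathcal P). \tag{2}$$

### 2.3. Cost model

A *run* at $(x,v)$ returns $g(x)$, $\nabla g(x)$ and $H(x)v$. Automatic differentiation performs a run in a constant multiple of the operations needed to evaluate $g$, independently of $d$ [9]. Algorithms may be randomized and adaptive. Arithmetic is exact, and only runs are counted.

Estimation with a relative error calls for some control of rare events. We assume that a constant $\kappa\ge1$ is known such that

$$\mathbb E\,H_{ij}(X)^4\le\kappa\,\nu_{ij}^2\qquad(i\ne j). \tag{3}$$

Throughout, $\varepsilon,\beta\in(0,1/2]$ are the accuracy and the failure probability, and

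$$\ell=\log\frac d{\varepsilon\beta},\qquad h=\lceil\log_2d\rceil .$$

The constants in $O(\cdot)$ are absolute.

## 3. Estimation of all cuts

**Theorem 1.** *Under assumption (3), there is an algorithm that uses $O(\kappa\,\varepsilon^{-7}\ell^{49})$ runs and returns a graph $\hat U$ such that, with probability at least $1-\beta$,*

$$(1-\varepsilon)\,U(\partial A)\le\hat U(\partial A)\le(1+\varepsilon)\,U(\partial A)\qquad\text{for all }A\subseteq[d].$$

*On this event, the same inequalities hold for all partitions, and $D(\mathcal P)\le\hat U(\mathcal P)/(1-\varepsilon)$.*

The proof first approximates a graph with an error proportional to the degrees of its vertices. That error is too large for a light cut between two heavily connected groups. A hierarchy of partitions removes the difficulty, but building the hierarchy requires a rough knowledge of the graph. We therefore start from a very rough approximation and improve it in small steps.

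### 3.1. Probes

**Definition 1.** *Let $w$ be a graph, $\mathcal P$ a partition, $B\subseteq[d]$ and $s=w^{\mathcal P}\mathbf 1_B$. For $0<\delta\le1/2$, a $\delta$-probe of $w$ at $(\mathcal P,B)$ is a vector $\hat s$ such that $|\hat s_i-s_i|\le\delta s_i$ for all $i$.*

**Lemma 1.** *Under (3), $O(\kappa\delta^{-2}\log(d/\beta))$ runs give a $\delta$-probe of $U$ at any prescribed $(\mathcal P,B)$, with probability at least $1-\beta$.*

*Proof.* Give each block an independent fair bit, and let $b_i$ be the bit of the block of $i$. Independently, draw uniform signs $\xi_j$ and $X\sim\mu$. Set

$$v_j=\sqrt{C_j}\,\xi_j\,b_j\,\mathbf 1_B(j),\qquad Z_i=4C_i(1-b_i)\,\big(H(X)v\big)_i^2 .$$

If $b_i=0$, then $v$ vanishes on the block of $i$. Let $B_i$ be the part of $B$ outside that block. Then $\mathbb EZ_i=\sum_{j\in B_i}U_{ij}=s_i$. The bound $\mathbb E(\sum a_j\xi_j)^4\le3(\sum a_j^2)^2$, Minkowski's inequality and (3) give

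$$\mathbb EZ_i^2\le48\,\mathbb E\Big(\sum_{j\in B_i}C_iC_jH_{ij}(X)^2\Big)^2\le48\,\kappa\, s_i^2 .$$

By Chebyshev's inequality, the mean of $\lceil192\kappa/\delta^2\rceil$ copies of $Z_i$ is within $\delta s_i$ of $s_i$ with probability at least $3/4$. Take the coordinatewise median of $O(\log(d/\beta))$ such means. $\square$

In the rest of this section the graph is accessed only through probes. Their errors may be arbitrary within the tolerance, and may depend on the past. A probe at $(\mathcal P,[d])$ estimates the row sums $s_i$ of $w^{\mathcal P}$, and the vector $r=2\hat s$ satisfies

$$s_i\le r_i\le3s_i. \tag{4}$$

The next result is proved in Appendix A.

**Proposition 1.** *Let $M=w^{\mathcal P}$, and let $r$ be known and satisfy (4). Let $0<\eta\le1/2$, $L=\log(d/(\eta\beta))$ and $\delta\le c_0\eta/L^2$, where $c_0\in(0,1)$ is an absolute constant. With probability at least $1-\beta$, $O(L^{13}\eta^{-5})$ $\delta$-probes give:*

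*(a) a matrix $\hat M$ such that $|x^\top(M-\hat M)x|\le\eta\sum_ir_ix_i^2$ for all $x\in\mathbb R^d$;*

*(b) for each $i$ with $r_i>0$, an index $j$ such that $M_{ij}\ge r_i/(36d)$.*

### 3.2. A hierarchy adapted to all cuts

A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_h$, each refining the next, in which the blocks of $\mathcal P_k$ have at most $2^k$ elements. For $A\subseteq[d]$ and $k<h$, define the *minority set* $A_k$ block by block. For $S\in\mathcal P_{k+1}$,

$$A_k\cap S=\begin{cases}A\cap S&\text{if }|A\cap S|\le|S|/2,\\ S\setminus A&\text{otherwise.}\end{cases}$$

The following lemma is a form of Räcke's decomposition [19]. We give a short proof of the version we need.

**Lemma 2.** *Every graph $\tilde w$ has a hierarchy with $\mathcal P_h=\{[d]\}$ such that, for every graph $w$ within a factor 4 of $\tilde w$, every $A$ and every $k<h$,*

$$\sum_{T\in\mathcal P_k}w\big(\partial(A_k\cap T)\big)\le224\,h^3\,w(\partial A). \tag{5}$$

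*Proof.* Choose a hierarchy that minimizes

$$\Psi=\sum_{k=0}^h\ \sum_{T\in\mathcal P_k}(1+\log_2|T|)\,\tilde w(\partial T).$$

We may take $\mathcal P_h=\{[d]\}$, since this level then contributes nothing. An ordered pair $(i,j)$ separated at some level pays between $\tilde w_{ij}$ and $(h+1)\tilde w_{ij}$ at that level, according to the size of the block of $i$.

Fix $S\in\mathcal P_{k+1}$ and a nonempty $B\subset S$ with $|B|\le|S|/2$. Put $x=\tilde w(B,S\setminus B)$ and $y=\tilde w(B,S^c)$. Let $z$ be the weight of the ordered pairs in $B$ that are separated by $\mathcal P_k$.

To *split* a level is to replace each of its blocks $T$ by $T\cap B$ and $T\setminus B$, discarding empty sets. This enlarges no block and leaves level 0 unchanged. At a level at most $k+1$, the newly separated pairs lie between $B$ and $S\setminus B$, and they pay at most $2(h+1)x$.

We compare the minimizer with two other hierarchies. For the first, split levels $1,\dots,k+1$. At level $k+1$, each pair $(i,j)\in B\times S^c$ saves at least $\tilde w_{ij}$, because $|B|\le|S|/2$. Minimality gives

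$$y\le2h(h+1)x .$$

For the second, split levels $1,\dots,k$, and then merge the level-$k$ blocks contained in $B$ into one. This is allowed because $B\subset S$ and $|B|\le2^k$. The merger saves at least $z$ and costs at most $h(x+y)$. Hence

$$z\le2h(h+1)x+h(x+y).$$

Together these give

$$\sum_{T\in\mathcal P_k}\tilde w\big(\partial(B\cap T)\big)=x+y+z\le(h+1)(2h^2+4h+1)\,x\le14h^3x .$$

Take $B=A_k\cap S$ and sum over $S$. The values of $x$ add up to at most $\tilde w(\partial A)$. This proves (5) for $\tilde w$ with constant $14h^3$. Both sides involve only cuts, so passing to $w$ costs a factor 16. $\square$

### 3.3. From a constant factor to any accuracy

**Lemma 3.** *Suppose that a graph $\tilde w$ within a factor 4 of $w$ is known. Then $O(\varepsilon^{-5}\ell^{34})$ probes, of accuracy $\delta$ of order $\varepsilon/\ell^6$, give a graph $\hat w$ such that, with probability at least $1-\beta$,*

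$$|\hat w(\partial A)-w(\partial A)|\le\varepsilon\,w(\partial A)\qquad\text{for all }A.$$

*Proof.* Take the hierarchy of Lemma 2, and let $\eta=\varepsilon/(4032h^4)$. For a graph $u$, let $s_i^k(u)$ be the $i$-th row sum of $u^{\mathcal P_k}$. Thus $s^{k+1}_i(u)\le s_i^k(u)$ and $s^h_i(u)=0$.

For each $k<h$, probe $w$ at $(\mathcal P_k,[d])$ to get $\hat s^k$, and set $r^k=2\hat s^k$. Apply Proposition 1, with failure probability $\beta/h$, to get $\hat M^k$. Here $L=O(\ell)$, which gives the announced cost. Let $\hat w$ be any graph $u$ such that, for all $k<h$, $i$ and $x$,

$$|s_i^k(u)-\hat s_i^k|\le\eta\,r_i^k,\qquad |x^\top(u^{\mathcal P_k}-\hat M^k)x|\le\eta\sum_ir_i^kx_i^2. \tag{6}$$

With probability at least $1-\beta$, the graph $w$ itself satisfies (6), so such a graph exists.

Each pair of distinct vertices has a unique level $k$ at which it is separated by $\mathcal P_k$ but not by $\mathcal P_{k+1}$. It is cut by $A$ exactly when it is cut by $A_k$. Therefore every graph $u$ satisfies

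$$u(\partial A)=\sum_{k<h}\Big[\sum_{i\in A_k}\big(s_i^k(u)-s_i^{k+1}(u)\big)-\sum_{S\in\mathcal P_{k+1}}\mathbf 1_{A_k\cap S}^\top\,u^{\mathcal P_k}\,\mathbf 1_{A_k\cap S}\Big].$$

Indeed, the first inner sum counts a pair of level $k$ once for each of its ends in $A_k$. The second removes the pairs with both ends in $A_k$.

Subtract this identity for $w$ from the identity for $\hat w$. By (6) and (4),

$$|\hat w(\partial A)-w(\partial A)|\le18\eta\sum_{k<h}\sum_{i\in A_k}s_i^k(w)\le18\eta\sum_{k<h}\sum_{T\in\mathcal P_k}w\big(\partial(A_k\cap T)\big).$$

By (5), this is at most $18\cdot224\,\eta h^4\,w(\partial A)=\varepsilon\,w(\partial A)$. $\square$

### 3.4. A starting point

**Lemma 4.** *There is $\Gamma=\exp(O(\log^2d))$ such that $O(\ell^{14})$ probes, of accuracy of order $\ell^{-2}$, give a graph $t$ satisfying, with probability at least $1-\beta$,*

$$w(\partial A)\le t(\partial A)\le\Gamma\,w(\partial A)\qquad\text{for all }A.$$

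*Proof.* We merge blocks in rounds, as in Borůvka's spanning tree algorithm. We maintain a partition, initially into singletons, with a root vertex in each block. Initially $t=0$.

In each round, obtain $r$ as in (4) for the current partition, and set $c_T=\sum_{i\in T}r_i\ge w(\partial T)$. Call $T$ *active* if $c_T>0$. Apply Proposition 1(b) with $\eta=1/2$, and consider the vertex of $T$ with the largest $r_i$. This gives, for each active $T$, another active block $T'$ with

$$w(T,T')\ge c_T/(36d^2).$$

Choose a family $\mathcal L$ containing at least a quarter of the active blocks, such that $T'\notin\mathcal L$ whenever $T\in\mathcal L$. It exists because, under a random red and blue colouring, a quarter of the active blocks on average have $T$ red and $T'$ blue. For each $T\in\mathcal L$, add to $t$ an edge of weight $c_T$ between the roots of $T$ and $T'$. Then merge $T$ into $T'$, keeping the root of $T'$. After $R=O(\log d)$ rounds no block is active. We allow each round a failure probability $\beta/R$.

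Fix $A$. Let $A^{(n)}$ be the union of the blocks, after $n$ rounds, whose root lies in $A$. Put $a_n=w(\partial A^{(n)})$, so that $a_0=w(\partial A)$ and $a_R=0$. Let $b_n$ be the weight of the edges added in round $n+1$ that are cut by $A$.

The blocks that change side in that round are exactly those $T\in\mathcal L$ whose new edge is cut. For these, $T$ and $T'$ were on opposite sides of $A^{(n)}$. Hence

$$|a_{n+1}-a_n|\le b_n\le36d^2a_n .$$

Since $t(\partial A)=\sum_nb_n$, we obtain $a_0\le t(\partial A)\le(1+36d^2)^Ra_0$. $\square$

### 3.5. Proof of Theorem 1

Apply Lemma 4 to $U$, and let $N=\lceil\log_2\Gamma\rceil=O(\ell^2)$. In the sequence

$$t,\quad U+t,\quad U+t/2,\quad\dots,\quad U+2^{-N}t,\quad U,$$

consecutive graphs are within a factor 2. The first graph is known. A probe of any other is obtained from a probe of $U$ by adding the known contribution of $t$.

An approximation of one graph within a factor 2 approximates the next within a factor 4. Lemma 3 improves it to relative error $\varepsilon\le1/2$, and so back to a factor 2. After $N+2$ applications we obtain $\hat U$.

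Give each use of Lemmas 3 and 4 the failure probability $\beta/(2N+6)$. This changes $\ell$ by at most a constant factor. In total we use $O(\varepsilon^{-5}\ell^{36})$ probes of accuracy of order $\varepsilon/\ell^6$. By Lemma 1, with $O(\kappa\varepsilon^{-2}\ell^{13})$ runs for each probe, they are all valid with probability at least $1-\beta/2$. $\square$

**Remark 1.** *(Empirical measures).* The estimation of cuts uses neither independence, nor densities, nor the Poincaré property of the $C_i$. It applies to the empirical measure of any $n$ points, for which (3) always holds with $\kappa=n$. The cuts of the usual Monte Carlo estimate of $U$ thus cost $n\,\mathrm{polylog}(d)$ runs at fixed accuracy, with no moment assumption. Forming the $n$ Hessians would cost $nd$ runs.

**Remark 2.** *(Finite differences).* A product $H(x)v$ can be replaced by a difference of two gradients, or by crossed differences using $2d+2$ values of $g$. The guarantee persists for all sufficiently small steps, depending on $g$. Indeed, the variables $Z_i$ converge almost surely as the step tends to zero, and they are exactly zero when $s_i=0$ (set them to zero if a point leaves the domain). It then suffices to apply Lemma 1 with $\delta/2$ and $\beta/2$, and to note that there are finitely many pairs $(\mathcal P,B)$.

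## 4. Computation of a nearly optimal block-additive approximation

Inequality (2) may be loose, so the minimizers of $U$ and $D$ may differ. The next theorem reduces this effect by any fixed factor, with no restriction on the order of the interactions.

**Theorem 2.** *Assume (3), with standard normal inputs and $C_i=1$. Let $2\le m\le d$. There is an algorithm that uses at most $\kappa\,(m\ell)^{c(\varepsilon)}$ runs, where $c(\varepsilon)$ depends only on $\varepsilon$, and returns a partition $\hat{\mathcal P}$ into $m$ blocks such that, with probability at least $1-\beta$,*

$$D(\hat{\mathcal P})\le\min_{|\mathcal P|=m}\big(D(\mathcal P)+\varepsilon\,U(\mathcal P)\big). \tag{7}$$

*Proof.* Put $\theta=\varepsilon/5$ and $N=\lceil2/\theta\rceil$.

*Step 1: candidates.* By Theorem 1, with failure probability $\beta/2$, we obtain $\hat U$ within a factor 2 of $U$. Let $\lambda$ and $\hat\lambda$ be the minima of $U(\mathcal P)$ and $\hat U(\mathcal P)$ over partitions into $m$ blocks. If $\hat\lambda=0$, a minimizer of $\hat U$ has $D=0$ and we return it.

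Otherwise, call a partition into $m$ blocks a *candidate* if $\hat U(\mathcal P)\le8\hat\lambda/\varepsilon$. Every candidate satisfies $U(\mathcal P)\le32\lambda/\varepsilon$. A minimizer $\mathcal P^*$ of the right side of (7) satisfies $\varepsilon U(\mathcal P^*)\le2\lambda$, by (2). It is therefore a candidate.

*Step 2: the blocks of a candidate have short descriptions.* Take the hierarchy given by Lemma 2 for $\hat U$, and call its blocks *clusters*. Let $A$ be a block of a candidate. Label a cluster $T$ by 1 if $|A\cap T|>|T|/2$, and by 0 otherwise. Let $\mathcal R$ be the collection of clusters, at levels $k<h$, whose label differs from that of their parent at level $k+1$. Telescoping the labels gives

$$\mathbf 1_A=\sigma_0\mathbf 1+\sum_{T\in\mathcal R}\sigma_T\mathbf 1_T,\qquad\sigma_0\in\{0,1\},\quad\sigma_T=\pm1. \tag{8}$$

If $T\in\mathcal R$ has level $k$, it is the disjoint union of $T\cap A_k$ and $T\cap A_{k-1}$, where $A_{-1}=\emptyset$. Cuts are subadditive, so (5) gives

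$$\sum_{T\in\mathcal R}U(\partial T)\le448\,h^4\,U(\partial A). \tag{9}$$

At each level, fewer than $m$ clusters have $U(\partial T)<\lambda/m$. Otherwise $m-1$ of them and the remaining vertices would form a partition into $m$ blocks of weight less than $\lambda$. Since $U(\partial A)\le32\lambda/\varepsilon$, it follows from (9) that

$$|\mathcal R|+2\le q:=15000\,mh^4/\varepsilon .$$

*Step 3: reduction to sums over clusters.* Let $c_\alpha$ be the coefficients of $g$ in the orthonormal Hermite basis. For $n\ge2$, define a symmetric nonnegative tensor by

$$M_n(i_1,\dots,i_n)=c_\alpha^2\,\alpha!/n!,$$

where $\alpha_i$ counts the occurrences of $i$ in $(i_1,\dots,i_n)$. Thus the mass $c_\alpha^2$ is shared equally among the orderings. Write $M_n[\cdot,\dots,\cdot]$ for the associated multilinear form.

We have $D(\mathcal P)=\sum_nD^{(n)}(\mathcal P)$, where $D^{(n)}(\mathcal P)$ is the mass of the $n$-tuples not contained in a block. Gaussian integration by parts gives $U_{ij}=\sum_\alpha\alpha_i\alpha_jc_\alpha^2$. A multi-index of degree $n$ that meets several blocks therefore contributes at least $(n-1)c_\alpha^2$ to $U(\mathcal P)$. Hence

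$$\sum_{n>N}D^{(n)}(\mathcal P)\le U(\mathcal P)/N\le\theta\,U(\mathcal P)/2. \tag{10}$$

For $k<h$, $i\in T\in\mathcal P_k$ and sets $B_2,\dots,B_n$, put

$$s_i^k=U(\{i\},T^c),\qquad F_i^k(B_2,\dots,B_n)=M_n[e_i,\mathbf 1_{B_2\setminus T},\mathbf 1_{B_3},\dots,\mathbf 1_{B_n}].$$

Let $\eta=\theta/(1792N^2q^Nh^4)$. Suppose for now that, for $n\le N$, all values of $F_i^k$ at tuples of clusters are known within $\eta s_i^k$.

For a block $A$ of a candidate $\mathcal P$, put $x=\mathbf 1_A$. For $0\le a\le n-2$, put

$$z_{ij}=M_n[e_i,e_j,x,\dots,x,\mathbf 1,\dots,\mathbf 1],$$

with $a$ copies of $x$. By telescoping,

$$D^{(n)}(\mathcal P)=\sum_{A\in\mathcal P}\big(M_n[x,\mathbf 1,\dots,\mathbf 1]-M_n[x,\dots,x]\big)=\sum_{A\in\mathcal P}\sum_{a=0}^{n-2}\sum_{i,j}z_{ij}\,x_i(1-x_j).$$

By the symmetry of $z$ and (8), the innermost sum equals

$$\frac12\sum_{i,j}z_{ij}(x_i-x_j)^2=\sum_{T\in\mathcal R}\sigma_T\sum_{i\in T}\ \sum_{j\notin T}z_{ij}(x_i-x_j).$$

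For fixed $T$ and $i$, expand the vector $x_i\mathbf 1-x$ and the $a$ copies of $x$ by (8). The set $[d]$ is itself a cluster. The sum over $j$ thus becomes a known combination of values of $F_i^k$ at clusters, where $k$ is the level of $T$. Its coefficients have absolute sum at most $q^N$.

By (9) and $\sum_AU(\partial A)=2U(\mathcal P)$, the resulting error on $\sum_{n\le N}D^{(n)}(\mathcal P)$ is at most $896N^2q^Nh^4\eta\,U(\mathcal P)$. With (10), we obtain estimates such that

$$|\hat D(\mathcal P)-D(\mathcal P)|\le\theta\,U(\mathcal P)\qquad\text{for every candidate }\mathcal P.$$

Let $\hat{\mathcal P}$ minimize $\hat D+2\theta\hat U$ among the candidates. Then

$$D(\hat{\mathcal P})\le(\hat D+2\theta\hat U)(\hat{\mathcal P})\le(\hat D+2\theta\hat U)(\mathcal P^*)\le D(\mathcal P^*)+5\theta\,U(\mathcal P^*),$$

which is (7). It remains to estimate the $F_i^k$.

*Step 4: one tuple of sets, all $i$ at once.* Fix $k$ and $B_2,\dots,B_n$. For $\rho\in[0,1]^d$, let $X'_l=\rho_lX_l+\sqrt{1-\rho_l^2}\,Y_l$, where $Y$ is an independent copy of $X$. Mehler's formula gives

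$$G_i(\rho):=\sum_{j\in B_2\setminus T}\mathbb E\big[H_{ij}(X)H_{ij}(X')\big]=\sum_{p\ge2}p(p-1)\,M_p[e_i,\mathbf 1_{B_2\setminus T},\rho,\dots,\rho].$$

This power series has nonnegative coefficients, and $G_i(\mathbf 1)\le s_i^k$. In particular $F_i^k\le s_i^k$.

Take $b$ and $v$ as in Lemma 1, for $(\mathcal P_k,B_2)$. The variable $4(1-b_i)(H(X)v)_i(H(X')v)_i$ has mean $G_i(\rho)$. By the Cauchy–Schwarz inequality, its second moment is at most $48\kappa(s_i^k)^2$. So all the $G_i(\rho)$ can be estimated within $\delta s_i^k$ at twice the cost of Lemma 1.

For $0<\tau\le1/n$, consider the polarization sum

$$\frac1{n!\,\tau^{n-2}}\sum_{J\subseteq\{3,\dots,n\}}(-1)^{n-2-|J|}\,G_i\Big(\tau\sum_{a\in J}\mathbf 1_{B_a}\Big).$$

The terms of the series with $p<n$ cancel. The term $p=n$ gives exactly $F_i^k(B_2,\dots,B_n)$. The terms $p>n$ contribute at most $(2n)^n\tau s_i^k$ in absolute value, since each argument of $G_i$ has coordinates at most $n\tau$. Choosing $\tau=\eta/(4(2n)^n)$ and $\delta=\eta\tau^n/2^{n+2}$, we obtain $F_i^k(B_2,\dots,B_n)$ within $\eta s_i^k/2$, for all $i$.

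*Step 5: all tuples of clusters.* Fix $n$, $k$ and levels $k_2,\dots,k_n$. For each position $a$, independently, assign the clusters of $\mathcal P_{k_a}$ independently and uniformly to $Q=\lceil4/\eta\rceil$ buckets. Identify a bucket with the union of its clusters, and apply Step 4 to all $Q^{n-1}$ tuples of buckets.

Consider an index $i$ and a tuple of clusters. Any other tuple falls in the same buckets with probability at most $1/Q$. So the value of $F_i^k$ at the buckets exceeds its value at the clusters by a nonnegative amount of mean at most $s_i^k/Q$. This excess is at most $\eta s_i^k/2$ with probability at least $1/2$.

Repeat $O(N\ell)$ times and keep the smallest estimate. There are $d^{O(N)}$ values to estimate in all. By a union bound, they all have error at most $\eta s_i^k$ with probability at least $1-\beta/4$, provided every use of Step 4 succeeds. We share the remaining failure probability $\beta/4$ among those uses.

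The number of uses of Step 4 and the quantities $1/\eta$, $1/\tau$, $1/\delta$ are bounded by powers of $m\ell$ whose exponents depend only on $\varepsilon$. This gives the announced cost. $\square$

**Remark 3.** *(Transformed inputs).* The conclusion of [20] suggests transforming the inputs into normal ones, and warns that this may add nonlinearity. Such a transformation leaves $D(\mathcal P)$ unchanged. If the transformed model satisfies our assumptions, Theorem 2 applies to it. The added nonlinearity then enters only through $\kappa$ and the term $\varepsilon U$.

## 5. Lower bounds on the cost

We use standard normal inputs and the models $g(x)=\sum_{i<j}a_{ij}x_ix_j$. For these, $\kappa=1$ and $U_{ij}=a_{ij}^2$.

**Theorem 3.** *Suppose that, for every such model, an algorithm returns all its target quantities within relative error $1/10$, with probability at least $2/3$. Its worst-case cost satisfies the following bounds.*

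*(i) If the targets are the edges $U_{ij}$, it needs at least $(d-1)/24$ runs. With values of $g$ only, it needs at least $d(d-1)/12$ evaluations.*

*(ii) If the targets are the cuts $U(\partial A)$, it needs at least $(\log d)/70$ runs. With values of $g$ only, it needs at least $\lfloor d/2\rfloor/6$ evaluations.*

*Proof.* Draw $n$ of the coefficients as independent standard normal variables, and set the others to zero. An evaluation reveals one linear form in these coefficients. A run reveals at most $2d$ forms, since it is determined by $Hx$ and $Hv$.

Condition on the algorithm's randomness and on the values of $N$ adaptively chosen forms. The coefficients are then normal, and their covariance is an orthogonal projector of corank at most $N$. So at most $2N$ of them have conditional variance below $1/2$.

Suppose that the squares of all $n$ coefficients are among the targets, and pick one coefficient $a$ uniformly at random. Success requires $|a|\in[y,1.106\,y]$, where $y$ is determined by the output. If also $|a|\le2$, this confines $a$ to a set of length at most $0.424$. When the conditional variance is at least $1/2$, that set has conditional probability at most $0.424/\sqrt\pi<0.24$. As $\mathbb P(|a|>2)<0.05$, we get $2/3\le2N/n+0.29$, and so $N\ge n/6$.

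Taking all the coefficients proves (i). Taking only $a_{12},a_{34},\dots$, whose squares are cuts, proves the second claim of (ii).

For the first claim of (ii), suppose that the algorithm uses $q\ge1$ runs, and let $p=8q+2$. We may assume $p\le d$. Form $K=\lfloor d/p\rfloor$ disjoint groups of $p$ inputs, and draw the coefficients inside the groups. Each run reveals at most $2p$ forms per group, each involving that group alone. Conditionally on the observations, the groups therefore remain independent. Each contains a coefficient of variance at least $1/2$, because $\binom p2>4qp$.

The degrees $U(\partial\{i\})$ are cuts. By the chi-square tail bound, a group has some degree above $4p$ with probability at most $p(4e^{-3})^{p/2}<0.01$. So, with probability at least $0.98$, at least half of the groups have all their degrees at most $4p$.

Call a group *light* if all its estimated degrees are at most $4.4p$. On the previous event, success requires at least $K/2$ light groups. It also requires all true degrees in every light group to be below $5p$. Conditionally on the observations, each light group independently violates this with probability at least $\mathbb P(Z^2>10p)\ge e^{-6p}$, where $Z$ is standard normal. Thus

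$$2/3\le0.02+\exp(-Ke^{-6p}/2).$$

Hence $K\le e^{6p}$, and $d\le2Kp\le e^{7p}\le e^{70q}$. $\square$

Table 1 combines these bounds with Theorem 1 and Remark 2. Finite differences are exact for these models.

| Target | Values of $g$ only | Adjoint runs |
|---|---|---|
| All edges | $\Theta(d^2)$ | $\Theta(d)$ |
| All cuts | between $\Omega(d)$ and $d\,(\log d)^{O(1)}$ | $(\log d)^{\Theta(1)}$ |

Table 1: Cost for quadratic models, at relative error $1/10$ and success probability $2/3$.

## 6. Examples for classical families of functions

### 6.1. Second-order polynomials

For a polynomial of degree two, $H$ is constant and $\kappa=1$. By Remark 1 we may take $C_i=\operatorname{var}(X_i)$, and then $U(\mathcal P)=D(\mathcal P)$. Theorem 1 thus gives the lost variance of every partition within relative error $\varepsilon$. The best partition under any constraint, such as a maximal block size, follows within a factor $(1+\varepsilon)/(1-\varepsilon)$ with no further run.

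In matrix terms, at fixed accuracy, polylogarithmically many products with an arbitrary symmetric matrix determine its Frobenius distance to every block-diagonal pattern, under every ordering of the variables.

### 6.2. Polynomials of fixed degree

**Corollary 1.** *Let $g$ be a polynomial of known degree $n\ge2$ in independent normal inputs. With $(m\ell)^{c(n,\varepsilon)}$ runs, one finds with probability at least $1-\beta$ a partition into $m$ blocks such that*

$$D(\hat{\mathcal P})\le(1+\varepsilon)\min_{|\mathcal P|=m}D(\mathcal P).$$

*Proof.* Standardize the inputs. Gaussian hypercontractivity [12, Chapter 5] gives $\mathbb Ef^4\le9^n(\mathbb Ef^2)^2$ for polynomials $f$ of degree at most $n$. So (3) holds with $\kappa=9^n$. Moreover $\sum_{i<j}\alpha_i\alpha_j\le\binom n2$ when $|\alpha|\le n$, so $U(\mathcal P)\le\binom n2D(\mathcal P)$. Apply Theorem 2 with $\varepsilon/\binom n2$. $\square$

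### 6.3. Products of one-dimensional functions

Let $g(x)=\prod_i\varphi_i(x_i)$ with nonconstant factors, and write $\kappa(\varphi)=\mathbb E\varphi^4/(\mathbb E\varphi^2)^2$. By independence,

$$\frac{\mathbb E H_{ij}^4}{\nu_{ij}^2}=\kappa(\varphi_i')\,\kappa(\varphi_j')\prod_{l\ne i,j}\kappa(\varphi_l).$$

This stays bounded as $d$ grows if the $\kappa(\varphi_i')$ and the sum $\sum_l(\kappa(\varphi_l)-1)$ stay bounded. For identical factors and identically distributed inputs it grows exponentially, and our bounds give no saving. Assumption (3) is therefore a real restriction.

## 7. Conclusion

With an adjoint code, the crossed DGSM of [20] cannot all be estimated in fewer than order $d$ runs. Block-additive structure, however, depends on the cuts of the graph that they form. Under a fixed fourth-moment bound and at fixed relative accuracy, all these cuts can be estimated in polylogarithmically many runs, and some logarithmic growth is unavoidable. For normal inputs and a fixed number of blocks, the actual lost variance can also be minimized at polylogarithmic cost, up to a small fixed multiple of the crossed-DGSM bound.

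Three questions remain. The exponent of $\log d$ lies between 1 and 49, and a practical method would need it close to 1. We have not tried to make the computations between runs efficient. Finally, the proof of Theorem 2 estimates $D(\mathcal P)$ only for partitions whose cut is nearly minimal, and we have not extended this to all partitions.

## Appendix A. Approximation of a nonnegative matrix from probes

We prove Proposition 1. Discard the indices with $r_i=0$, whose rows and columns vanish. Let $R=\operatorname{diag}(r)$, and write $E^\circ=R^{-1/2}ER^{-1/2}$ for a matrix $E$. Matrix norms are operator norms. Part (a) follows once $M^\circ$ is approximated within $\eta$.

We use two standard tools. The first is the Schur test:

$$\sum_j|E_{ij}|\le\gamma r_i\ \ \forall i,\quad\sum_i|E_{ij}|\le\gamma'r_j\ \ \forall j\quad\Longrightarrow\quad\|E^\circ\|\le\sqrt{\gamma\gamma'}. \tag{A.1}$$

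The second is the matrix Bernstein inequality [24, Theorem 1.6]. Let $Z_j$ be independent centered $d\times d$ matrices. Suppose that $\|Z_j\|$, $\|\sum\mathbb EZ_jZ_j^\top\|$ and $\|\sum\mathbb EZ_j^\top Z_j\|$ are all at most $\gamma$. Then $\mathbb P(\|\sum Z_j\|>u)\le2d\,e^{-3u^2/(8\gamma)}$ for $0<u\le1$.

Let $J$ contain each index independently with probability $p$, and put $S=p^{-1/2}\operatorname{diag}(\mathbf 1_J)$. Let $F$ and $G$ have norm at most 1, and columns $F_j,G_j$ of squared length at most $\sigma$. Taking $Z_j=(\mathbf 1_J(j)/p-1)F_jG_j^\top$ and $\gamma=\sigma/p$ gives

$$\mathbb P\big(\|FS^2G^\top-FG^\top\|>u\big)\le2d\,e^{-3pu^2/(8\sigma)}. \tag{A.2}$$

The left side is zero when $p=1$.

*Proof of Proposition 1.* With a large absolute constant $c_1$, set

$$n=\lceil\log_2(16d/\eta^2)\rceil,\qquad\zeta=\frac\eta{10n^2},\qquad\theta=\frac\zeta{15},\qquad K=\frac{c_1L}{\zeta^4}.$$

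Since $n=O(L)$, we have $\delta\le\theta$ when $c_0$ is small. The *scales* are $a=2^{-1},\dots,2^{-n}$, and $p_a=\min(1,Ka)$.

*Step 1: reading sampled columns.* For each scale $a$, draw a set $J_a$ at rate $p_a$. By the Chernoff bound, except with probability $de^{-K/3}$,

$$\sum_{j\in J_a}\min(M_{ij},ar_i)\le2p_ar_i\qquad\text{for all }i. \tag{A.3}$$

Assign the elements of $J_a$ independently and uniformly to $Q=\lceil8K/\theta\rceil$ buckets, and probe at $(\mathcal P,B)$ for each bucket $B$.

Fix $i$ and $j\in J_a$. By (A.3), the sum of $\min(M_{ij'},ar_i)$ over the other elements $j'$ of the bucket of $j$ has mean at most $\theta ar_i/4$. With probability at least $1/2$ it is at most $\theta ar_i/2$. In that case none of its terms is truncated, so the same bound holds for the sum of the $M_{ij'}$.

Repeat the assignment $\lceil c_1L\rceil$ times. Let $\tilde M_{ij}$ be the smallest $i$-th coordinate among the probes of the buckets containing $j$. Except with probability $d^22^{-c_1L}$,

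$$|\tilde M_{ij}-M_{ij}|\le\theta\,(M_{ij}+ar_i)\qquad\text{for all }i\text{ and all }j\in J_a. \tag{A.4}$$

Once all scales are done, perform this step again with fresh sets $J'_a$. The total number of probes is $O(nLQ)=O(L^{13}\eta^{-5})$.

*Step 2: layers.* For two scales $a$ and $b$, let $M^{a,b}_{ij}$ be the length of

$$[0,M_{ij}]\cap(ar_i,2ar_i]\cap(br_j,2br_j].$$

Then $(M^{a,b})^\top=M^{b,a}$ and $M^{a,b}_{ij}\le\min(M_{ij},ar_i,br_j)$. The remainder $M-\sum_{a,b}M^{a,b}$ is nonnegative, with entries at most

$$\min(M_{ij},2^{-n}r_i)+\min(M_{ij},2^{-n}r_j).$$

By (A.1), applied to each of the two terms, its normalized norm is at most $2\sqrt{d2^{-n}}\le\eta/2$. It therefore suffices to approximate each of the $n^2$ matrices $W=(M^{a,b})^\circ$ within $5\zeta$.

We have $\|W\|\le1$ by (A.1). The columns of $W$ have squared length at most $a$, and its rows have squared length at most $b$.

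For $j\in J_a$, define $\tilde M^{a,b}_{ij}$ by the same formula, with $\tilde M_{ij}$ in place of $M_{ij}$. The length is a 1-Lipschitz function of $M_{ij}$, constant below $ar_i$ and above $2ar_i$. By (A.4), the replacement has no effect when $M_{ij}<ar_i/2$ or $M_{ij}>4ar_i$. Otherwise it changes the length by at most $5\theta ar_i$. In all cases,

$$|\tilde M_{ij}^{a,b}-M_{ij}^{a,b}|\le10\,\theta\min(M_{ij},ar_i). \tag{A.5}$$

*Step 3: one layer.* Let $S$ be the sampling matrix of $J_a$. Put $V=WS$, and let $\tilde V$ be its known counterpart built from $\tilde M^{a,b}$. By (A.1), (A.3) and (A.5),

$$\|\tilde V-V\|\le p_a^{-1/2}\sqrt{20\theta p_a\cdot10\theta}\le\zeta .$$

Since $\tilde M^{a,b}_{ij}\le br_j$, (A.3) and (A.5) also show that each row of $\tilde V$ has squared length at most $2(1+10\theta)b\le4b$. By (A.2), $\|VV^\top-WW^\top\|\le\zeta^2$, except with probability $2de^{-3c_1L/8}$.

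Let $\Pi$ be the orthogonal projector onto the left singular vectors of $\tilde V$ whose singular values exceed $\zeta$. Then $\|(I-\Pi)V\|\le2\zeta$, so

$$\|(I-\Pi)W\|\le\sqrt5\,\zeta .$$

Also $\Pi\preceq\zeta^{-2}\tilde V\tilde V^\top$, so the columns of $\Pi$ have squared length at most $4b/\zeta^2$.

Let $S'$ be the sampling matrix of $J_b'$, which is independent of $\Pi$. Apply (A.2) twice, with $\sigma=4b/\zeta^2$. Except with probability $4de^{-3c_1L/32}$,

$$\|\Pi S'^2W-\Pi W\|\le\zeta,\qquad\|\Pi S'\|^2\le1+\zeta\le2 .$$

The matrix $V'=W^\top S'$ consists of sampled columns of $(M^{b,a})^\circ$. As above, we know a matrix $\tilde V'$ with $\|\tilde V'-V'\|\le\zeta$. Define $\hat W=\Pi S'(\tilde V')^\top$. Then

$$\hat W-W=\Pi S'(\tilde V'-V')^\top+(\Pi S'^2W-\Pi W)-(I-\Pi)W$$

has norm at most $(\sqrt2+1+\sqrt5)\zeta\le5\zeta$. This proves (a).

*Step 4: a large entry in each row.* By (4), the entries of row $i$ that exceed $r_i/(6d)$ sum to at least $r_i/6$. So there is a scale $a\ge1/(12d)$ for which at least $1/(12na)$ entries lie in $(ar_i,2ar_i]$. The set $J_a$ contains the index of one of them, except with probability $e^{-K/(12n)}$.

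By (A.4), and since $\theta\le1/5$, that entry has $\tilde M_{ij}\ge3ar_i/5$. Conversely, any sampled entry that passes this test at a scale $a\ge1/(12d)$ satisfies $M_{ij}\ge ar_i/3\ge r_i/(36d)$. Returning any such index proves (b).

For $c_1$ large, the exceptional probabilities, summed over all scales and rows, are at most $\beta$. $\square$
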